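\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A convergence criterion and dimension-free error bounds for the modified generalized
shift-splitting iteration with possibly indefinite (1,1) block}
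\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified generalized shift-splitting (MGSSP) iteration of Huang, Wang, Xu and Cui is known to converge, or to semi-converge, when the (1,1) block $A$ of the saddle point matrix is positive definite. We replace this hypothesis by an exact one and add a rate. Let $H$ be the symmetric part of $A$ and $B$ the off-diagonal block. For a given shift $\beta>0$, the iteration (semi-)converges for every shift $\alpha\geq0$ and every skew-symmetric part of $A$ if and only if $H+\frac{3}{2\beta}BB^{T}$ is positive definite. Under this condition, and for $\alpha>0$, the error after $k$ steps is at most $3\varrho^{k}$ times the initial error in the norm weighted by the shifts. The factor $\varrho<1$ is explicit and depends only on the shifts, an augmentation parameter and two coercivity constants. For positive definite $A$ the bound is sharp up to the constant $3$: the worst case over all problems with given coercivity constants lies between $\varrho^{k}$ and $3\varrho^{k}$ for every $k$. We also find the smallest closed set that contains the spectra of all nonsingular preconditioned matrices with given constants. It yields the exact worst-case asymptotic rate in the indefinite case too.
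\end{abstract}

\section{Introduction}

Linearized flow equations, mixed finite element methods and Newton-type methods for constrained optimization all lead to saddle point problems
\begin{equation}\label{sys}
\cA\bx=\begin{pmatrix}A&B\\-B^{T}&C\end{pmatrix}\bx=\bb,
\end{equation}
where $A\in\mathbb{R}^{m\times m}$ is in general nonsymmetric, $B\in\mathbb{R}^{m\times n}$ is nonzero, and $C\in\mathbb{R}^{n\times n}$ is symmetric positive semidefinite, often zero. A survey is given in \cite{BGL}. We write $H=\frac12(A+A^{T})$. For $C=0$, the usual well-posedness assumption is that $H$ is positive definite on the null space of $B^{T}$, and not necessarily on the whole space.

Shift-splitting was introduced by Bai, Yin and Su \cite{BYS} and applied to saddle point problems by Cao, Du and Niu \cite{CDN}. Chen and Ma \cite{CM} and Cao, Li and Yao \cite{CLY} allowed different shifts in the two blocks. With $\Omega=\diag(\alpha I,\beta I)$, their generalized shift-splitting (GSS) preconditioner is $\frac12(\Omega+\cA)$. Nonzero (2,2) blocks, singular problems, matrix-valued shifts and further variants are treated in \cite{SMH,ShenShi,SR,HWXC2}.

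Extending a one-parameter method of Huang and Su \cite{HS}, Huang, Wang, Xu and Cui \cite{HWXC} proposed, for $C=0$, the modified generalized shift-splitting (MGSSP) preconditioner
\[
\cP_{MGSSP}=\Omega+2\cA=\begin{pmatrix}\alpha I+2A&2B\\-2B^{T}&\beta I\end{pmatrix}.
\]
Their main result \cite[Theorems 3.1 and 4.1]{HWXC} assumes that $H$ is positive definite. It states that for all $\alpha\geq0$ and $\beta>0$ the associated iteration converges if $B$ has full column rank and semi-converges otherwise. No rate is given there. Ahmad and Khatun \cite{AK} later studied preconditioners of the form $\Omega+s\cA$ for three-by-three block systems with a symmetric positive definite leading block, and proved convergence for $s\geq\frac12$. Eigenvalue bounds for such preconditioners appear in \cite{HWXC,SR,AK}. They involve the largest eigenvalues or singular values of the blocks.

These iterations are also relaxed proximal point methods, and two general results apply to them. Gu and Yang \cite{GY}, improving on Tao and Yuan \cite{TY}, found the optimal one-step factor for monotone operators whose inverse is Lipschitz continuous at the origin. Combettes and Pennanen \cite{CP} and Evens, Pas, Latafat and Patrinos \cite{EPLP} proved convergence for classes of nonmonotone operators, and \cite{EPLP} also gives local linear convergence under metric subregularity. These rates do not use the Schur complement structure of \eqref{sys}.

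In this paper we weaken the hypothesis of the theorem of \cite{HWXC} and strengthen its conclusion. We treat $\Omega+s\cA$ for every $s>\frac12$. For the MGSSP iteration with $C=0$, the results are as follows.
\begin{itemize}
\item The iteration (semi-)converges for all $\alpha\geq0$ and all skew-symmetric parts of $A$ if and only if $H+\frac{3}{2\beta}BB^{T}$ is positive definite (Theorems \ref{crit} and \ref{semi}).
\item If this condition holds and $\alpha>0$, then the error $e^{(k)}$ satisfies
\[
\|e^{(k)}\|_{\Omega}\leq3\varrho^{k}\|e^{(0)}\|_{\Omega}\qquad(k\geq0)
\]
with an explicit $\varrho<1$ (Theorems \ref{main} and \ref{semi}). This is our main result. The bound involves no dimension, no norm of $A$ or $B$, and no eigenvector condition number.
\item Suppose that $H$ is positive definite. Let $h$ and $\gamma$ be positive lower bounds for the nonzero eigenvalues of the symmetric parts of $A$ and $B^{T}A^{-1}B$, respectively. Then for no $k$ can $3\varrho^{k}$ be replaced by a number below $\varrho^{k}$ that depends only on $k,\alpha,\beta,h,\gamma$ (Theorem \ref{sharp}). If $\delta=\alpha/h+\beta/\gamma\leq7$, then $\varrho=(1+\delta)/(2+\delta)$ (Corollary \ref{closed}).
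\item For $\alpha>0$ and given coercivity constants, the eigenvalue region and the worst-case asymptotic rate are determined exactly, in the indefinite case as well (Theorems \ref{region} and \ref{sharp}).
\end{itemize}

Several of our tools are known. The sufficiency half of the criterion is a linear instance of the argument in \cite{CP,EPLP}. Lemma \ref{aug} is a form of the augmented Lagrangian identity, see \cite{GG}. Passing to an equivalent norm in order to prove decay is the basic device of hypocoercivity \cite{AAM}, and building that norm from quadratic inequalities for filtered vectors is familiar from \cite{LRP}. Spectral enclosures for related block operators, in terms of other constants, are given in \cite{JTTV}. The main new ingredient is the explicit norm of Lemma \ref{lyap}, which gives the sharp rate and stays within a factor $3$ of the Euclidean norm.

Section 2 describes the iteration and an augmented form of \eqref{sys}. Sections 3 and 4 deal with nonsingular and singular problems. Section 5 contains the spectral analysis and the sharpness results, Section 6 gives examples, and Section 7 concludes.

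We write $\sym(X)=\frac12(X+X^{T})$, and $\rho(X)$ for the spectral radius. The symbols $\succ$ and $\succeq$ refer to the ordering of symmetric matrices. The Euclidean norm is $\|\cdot\|$, and $\|z\|_{\Omega}=\|\Omega^{1/2}z\|$; the same symbols denote the induced matrix norms. Vectors are partitioned as in \eqref{sys}, for example $z=(u,v)$ and $f=(f_{1},f_{2})$. Finally, $\Pi_{1}=\diag(I,0)$, $\Pi_{2}=\diag(0,I)$ and $\cN=\nul(B)\cap\nul(C)$.

\section{The MGSSP iteration method and its augmented form}

Let $\alpha\geq0$, $\beta>0$ and $s>\frac12$. We split $\cA=\cP-\cQ$ with $\cP=\Omega+s\cA$ and $\cQ=\Omega+(s-1)\cA$.

\medskip\noindent\textbf{The MGSSP iteration method with weight $s$.} Starting from $\bx^{(0)}$, solve
\begin{equation}\label{iter}
\cP\bx^{(k+1)}=\cQ\bx^{(k)}+\bb,\qquad k=0,1,2,\ldots.
\end{equation}
The iteration matrix is $\cT=I-\cP^{-1}\cA$. The method of \cite{HWXC} is the case $s=2$, $C=0$. When we say that \eqref{iter} converges or semi-converges, we include the statement that $\cP$ is nonsingular.

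For $r\geq0$ we put $D=(I+rC)^{-1}$ and
\[
A_{r}=A+rBDB^{T},\quad H_{r}=\sym(A_{r}),\quad
\cA_{r}=\begin{pmatrix}A_{r}&BD\\-DB^{T}&CD\end{pmatrix},\quad
\Sigma_{r}=CD+DB^{T}A_{r}^{-1}BD,
\]
the last matrix being defined when $A_{r}$ is nonsingular. For $C=0$ this means $A_{r}=A+rBB^{T}$ and $\Sigma_{r}=B^{T}A_{r}^{-1}B$. The matrix $H_{r}$ is continuous and nondecreasing in $r$. The parameter $r$ serves the analysis and does not change the iteration.

By block elimination, a system with $\cP$ reduces to systems with $\beta I+sC$ and $\alpha I+sA_{s/\beta}$. Under the criterion \eqref{criterion} below, the latter matrix is positive definite even if $A$ is not. So the implementation in \cite[Algorithm 2.1]{HWXC} carries over.

\begin{lemma}\label{aug}
Let $r\geq0$, $z=(u,v)\in\mathbb{C}^{m+n}$ and $f=\cA z$. Then $\cA_{r}(u,v+rf_{2})=f$ and
\begin{equation}\label{minty}
\re z^{*}f+r\|f_{2}\|^{2}\geq u^{*}H_{r}u.
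\end{equation}
If $H_{r}\succ0$ and $\cN=\{0\}$, then $\sym(\Sigma_{r})\succ0$, the matrices $\cA_{r}$ and $\cA$ are nonsingular, and $\cA^{-1}=\cA_{r}^{-1}-r\Pi_{2}$.
\end{lemma}

\begin{proof}
Put $v'=v+rf_{2}=(I+rC)v-rB^{T}u$, so that $v=D(v'+rB^{T}u)$. Substituting this in $f=\cA z$ and using $I-rCD=D$ gives $\cA_{r}(u,v')=f$. Since $\sym(\cA_{r})=\diag(H_{r},CD)$ and $CD\succeq0$, we get \eqref{minty}.

Let $H_{r}\succ0$ and $\cN=\{0\}$. For real $v$, both terms of $v^{T}\Sigma_{r}v=v^{T}CDv+(BDv)^{T}A_{r}^{-1}(BDv)$ are nonnegative. If both vanish, then $Cv=0$, $Dv=v$ and $Bv=0$, so $v=0$. Thus $A_{r}$ and its Schur complement $\Sigma_{r}$ are nonsingular, and so is $\cA_{r}$. The first assertion reads $(\cA_{r}^{-1}-r\Pi_{2})\cA=I$, which completes the proof.
\end{proof}

For $h,\gamma>0$, let $\cS_{r}(h,\gamma)$ be the class of all matrices $\cA$ of the form \eqref{sys}, of any size, with
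\[
H_{r}\succeq hI,\qquad\sym(\Sigma_{r})\succeq\gamma I.
\]
The second condition forces $\cN=\{0\}$. Every nonsingular problem considered in \cite{HWXC} lies in some class $\cS_{0}(h,\gamma)$.

\section{Convergence for nonsingular saddle point problems}

We begin with four lemmas. For $a,b>0$, let $\cM(a,b)$ be the class of real two-by-two block matrices $M$ such that, for every real $z=(u,v)$ and $f=Mz$,
\begin{align}
z^{T}f&\geq a\|u\|^{2},\label{I1}\\
(b^{2}-\xi^{2})\|v\|^{2}&\leq2(b-\xi)\,v^{T}f_{2}+\frac{b}{a}\|f_{1}\|^{2}\qquad(0\leq\xi\leq b).\label{I2}
\end{align}
Applying these inequalities to real and imaginary parts shows that they hold for complex vectors, with $\re z^{*}f$ and $\re v^{*}f_{2}$ as inner products.

\begin{lemma}\label{member}
If $\alpha,\beta>0$ and $\cA\in\cS_{r}(h,\gamma)$, then $M_{r}=\Omega^{-1/2}\cA_{r}\Omega^{-1/2}$ belongs to $\cM(h/\alpha,\gamma/\beta)$.
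\end{lemma}

\begin{proof}
Let $a=h/\alpha$ and $b=\gamma/\beta$. Since $\sym(M_{r})\succeq a\Pi_{1}$, inequality \eqref{I1} holds. The Schur complement of the leading block of $M_{r}$ is $\Sigma=\Sigma_{r}/\beta$. Hence, given $z=(u,v)$, there is a vector $z_{0}=(u_{0},v)$ with $M_{r}z_{0}=(0,\Sigma v)$. For $\theta\in[0,1]$, apply \eqref{I1} to $z-\theta z_{0}=(w,(1-\theta)v)$:
\[
a\|w\|^{2}\leq w^{T}f_{1}+(1-\theta)\,v^{T}(f_{2}-\theta\Sigma v).
\]
Now $w^{T}f_{1}-a\|w\|^{2}\leq\|f_{1}\|^{2}/(4a)$ and $v^{T}\Sigma v\geq b\|v\|^{2}$, so
\[
\theta(1-\theta)b\|v\|^{2}\leq(1-\theta)\,v^{T}f_{2}+\frac{\|f_{1}\|^{2}}{4a}.
\]
Taking $\theta=(b+\xi)/(2b)$ and multiplying by $4b$ gives \eqref{I2}.
\end{proof}

\begin{lemma}\label{shift}
Let $M\in\cM(a,b)$ and $\varepsilon\geq0$. Then $M$ and $M^{-1}+\varepsilon\Pi_{1}$ are nonsingular, and $(M^{-1}+\varepsilon\Pi_{1})^{-1}\in\cM(a',b)$ with $a'=a/(1+a\varepsilon)$.
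\end{lemma}

\begin{proof}
If $Mz=0$, then $u=0$ by \eqref{I1} and $v=0$ by \eqref{I2} with $\xi=0$. So $M$ is nonsingular. For arbitrary $f$, let $z=(u,v)=M^{-1}f$ and $z'=z+\varepsilon\Pi_{1}f=(u+\varepsilon f_{1},v)$. By \eqref{I1} and the Cauchy--Schwarz inequality,
\[
z'^{T}f\geq a\|u\|^{2}+\varepsilon\|f_{1}\|^{2}\geq a'\|u+\varepsilon f_{1}\|^{2}.
\]
If $z'=0$, then $v=0$, and the first inequality gives $u=0$; thus $f=0$. This proves the second nonsingularity claim, and the display is \eqref{I1} for the new matrix. Inequality \eqref{I2} persists because $v$ and $f$ are unchanged and $a'\leq a$.
\end{proof}

The rate is expressed through
\begin{equation}\label{gdef}
t_{0}=\frac{ab}{a+b},\qquad g(t)=\frac{a(a-t)(b-t)^{2}}{bt}\quad(0<t\leq t_{0}).
\end{equation}
We have $g(t_{0})=t_{0}^{2}$ and
\[
-g'(t)=\frac{a}{b}\left[\frac{(b-t)^{2}}{t}+\frac{(a-t)(b^{2}-t^{2})}{t^{2}}\right]>0,\qquad
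g''(t)=\frac{2a}{b}\left(\frac{ab^{2}}{t^{3}}-1\right)>0.
\]
Thus $g$ is decreasing and convex, and $g(t)\geq t^{2}$.

\begin{lemma}\label{lyap}
Let $M\in\cM(a,b)$ and $\xi\in(0,t_{0}]$. Let $t\mapsto d-2ct$ be the tangent to $g$ at $\xi$, and let $R=\sqrt{c^{2}+d}$. Then there is a norm $\|\cdot\|_{\star}$, induced by an inner product, such that for all real vectors $e$,
\[
\tfrac13\|e\|\leq\|e\|_{\star}\leq\|e\|,\qquad\|(M+cI)e\|_{\star}\geq R\|e\|_{\star}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the constants.} Put
\[
\ell=\frac{2\xi^{2}}{b+\xi},\qquad\eta=\frac{a(b-\xi)}{b},\qquad\kappa=\frac{2\eta}{\ell}=\frac{a(b^{2}-\xi^{2})}{b\xi^{2}}.
\]
Then $g(\xi)=\kappa(a-\xi)(\xi-\ell)$, and
\[
2c=-g'(\xi)=\kappa(a-\ell)>0,\qquad d=g(\xi)+2c\xi=\kappa\bigl(a(2\xi-\ell)-\xi^{2}\bigr)>0.
\]
Let $p=R-c$, the positive root of $p^{2}+2cp=d$. From $g(\xi)\geq\xi^{2}$ we get $p\geq\xi$. By convexity $d-2ct_{0}\leq g(t_{0})=t_{0}^{2}$, so $p\leq t_{0}$. Also $a>\eta\geq a(b-t_{0})/b=t_{0}$. Define
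\[
\sigma=2\xi-p,\qquad\Lambda=\ell-\frac{2p}{\kappa}=\frac{\ell(\eta-p)}{\eta}\geq0.
\]
The equation for $p$ and the definition of $\sigma$ give
\begin{equation}\label{c1}
a(\sigma-\ell)=\frac{p^{2}}{\kappa}+\xi^{2}-\ell p,\qquad\sigma p+(p-\xi)^{2}=\xi^{2}.
\end{equation}
It follows that $(a-p)(\sigma-\ell)=p^{2}/\kappa+(p-\xi)^{2}>0$. Altogether,
\begin{equation}\label{c2}
0<\ell<\sigma\leq p\leq\eta<a,\qquad a-\Lambda=\frac{2R}{\kappa},\qquad R\ell=a\eta-\ell(\eta-p),
\end{equation}
where the last identity is the preceding one multiplied by $\eta$.

\emph{Step 2: a quadratic form.} For $z=(u,v)$ and $f=Mz$, inequalities \eqref{I1} and \eqref{I2} say that
\[
J_{1}(z)=z^{T}f-a\|u\|^{2}\geq0,\qquad
J_{2}(z)=\ell\,v^{T}f_{2}+\frac{\|f_{1}\|^{2}}{\kappa}-\xi^{2}\|v\|^{2}\geq0.
\]
Define
\[
W(z)=\|(M-\sigma I)z\|^{2}+2R\sigma\|z\|^{2}-2R\Lambda\|u\|^{2}.
\]
Let $\vartheta=p-\sigma=2(p-\xi)$, $w=(w_{1},w_{2})=(M-pI)z$ and $q=(M-\sigma I)w+R\vartheta z$. We claim that
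\begin{equation}\label{key}
W\bigl((M+cI)z\bigr)-R^{2}W(z)=\|q\|^{2}+2RJ_{1}(w)+4R^{2}\bigl[(\sigma-\ell)J_{1}(z)+J_{2}(z)\bigr].
\end{equation}
We have $(M+cI)z=w+Rz$, $(M-\sigma I)z=w+\vartheta z$ and $(M-\sigma I)(M+cI)z=q+Rw$. So the three terms of $W$ contribute to the left side of \eqref{key} the amounts
\begin{align*}
\|q+Rw\|^{2}-R^{2}\|w+\vartheta z\|^{2}&=\|q\|^{2}+2R\,w^{T}(M-\sigma I)w-R^{2}\vartheta^{2}\|z\|^{2},\\
2R\sigma\bigl(\|w+Rz\|^{2}-R^{2}\|z\|^{2}\bigr)&=2R\sigma\|w\|^{2}+4R^{2}\sigma\,w^{T}z,\\
-2R\Lambda\bigl(\|w_{1}+Ru\|^{2}-R^{2}\|u\|^{2}\bigr)&=-2R\Lambda\|w_{1}\|^{2}-4R^{2}\Lambda\,w_{1}^{T}u.
\end{align*}
Since $w^{T}Mw=J_{1}(w)+a\|w_{1}\|^{2}$ and $a-\Lambda=2R/\kappa$, their sum is $\|q\|^{2}+2RJ_{1}(w)+4R^{2}Y$, where
\[
Y=\sigma\,w^{T}z-(p-\xi)^{2}\|z\|^{2}+\frac{\|w_{1}\|^{2}}{\kappa}-\Lambda\,w_{1}^{T}u.
\]
Inserting $w=f-pz$ and using both identities in \eqref{c1}, we find
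\[
Y=\sigma\,z^{T}f-\xi^{2}\|z\|^{2}+\frac{\|f_{1}\|^{2}}{\kappa}-\ell\,u^{T}f_{1}+\Bigl(\ell p-\frac{p^{2}}{\kappa}\Bigr)\|u\|^{2}
=(\sigma-\ell)J_{1}(z)+J_{2}(z).
\]
This proves \eqref{key}. Its right side is nonnegative.

\emph{Step 3: equivalence of norms.} Let $\omega=\sqrt{\sigma^{2}+2R\sigma}$, $Z=\|f\|^{2}+\omega^{2}\|z\|^{2}$ and $P=z^{T}f$. Then $a\|u\|^{2}\leq P\leq Z/(2\omega)$, and
\[
W(z)=Z-2\sigma P-2R\Lambda\|u\|^{2},\qquad Z\leq\|(M+\omega I)z\|^{2}=Z+2\omega P\leq2Z.
\]
In particular $W(z)\leq\|(M+\omega I)z\|^{2}$. By \eqref{c2}, $R\ell\leq a\eta$, so $R\Lambda/a\leq\eta-p\leq\eta-\sigma$. Hence $W(z)\geq Z-2\eta P$. Again by \eqref{c2}, $R\sigma\geq R\ell\geq\eta^{2}-\sigma(\eta-\sigma)$, and therefore
\[
\omega^{2}\geq2\eta^{2}-2\sigma\eta+3\sigma^{2}=\tfrac53\eta^{2}+3\bigl(\sigma-\tfrac13\eta\bigr)^{2}.
\]
Thus $\eta\leq\sqrt{3/5}\,\omega<\frac79\omega$, and $W(z)\geq\frac29Z\geq\frac19\|(M+\omega I)z\|^{2}$.

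The matrix $M+\omega I$ is nonsingular by \eqref{I1}, and it commutes with $M+cI$. So $\|e\|_{\star}^{2}=W\bigl((M+\omega I)^{-1}e\bigr)$ defines a norm with the stated properties.
\end{proof}

For $s>\frac12$ we define the convergence factor
\begin{equation}\label{rate}
\varrho(a,b,s)=\max_{0<t\leq t_{0}}\sqrt{\Phi(t)},\qquad
\Phi(t)=\frac{1+2(s-1)t+(s-1)^{2}g(t)}{1+2st+s^{2}g(t)}.
\end{equation}
Here $0\leq\Phi(t)<1$, because $g(t)\geq t^{2}$ and $2t+(2s-1)g(t)>0$. As $t\to0$, $\Phi(t)$ tends to $(1-1/s)^{2}$. The difference $\Phi(t)-(1-1/s)^{2}$ has the sign of $2s-1+2s(s-1)t$, which is positive for small $t$. Hence the maximum exists, and $|1-1/s|<\varrho(a,b,s)<1$.

\begin{lemma}\label{powers}
Let $M\in\cM(a,b)$, $s>\frac12$ and $T=(I+sM)^{-1}(I+(s-1)M)$. Then $\|T^{k}\|\leq3\varrho(a,b,s)^{k}$ for all $k\geq0$.
\end{lemma}

\begin{proof}
The matrix $I+sM$ is nonsingular by \eqref{I1}. Write $\varrho=\varrho(a,b,s)$ and
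\[
K=\varrho^{2}s^{2}-(s-1)^{2}>0,\quad c'=\frac{\varrho^{2}s-(s-1)}{K},\quad d'=\frac{1-\varrho^{2}}{K}>0,\quad R'=\sqrt{c'^{2}+d'}.
\]
Then
\begin{equation}\label{line}
\bigl(\varrho^{2}-\Phi(t)\bigr)\bigl(1+2st+s^{2}g(t)\bigr)=K\bigl(g(t)+2c't-d'\bigr).
\end{equation}
So $g(t)\geq d'-2c't$ on $(0,t_{0}]$, with equality at a maximizer $\xi$ of $\Phi$. Apply Lemma \ref{lyap} with this $\xi$.

If $\xi<t_{0}$, then $d'-2c't$ is the tangent at $\xi$, so $c=c'$ and $R=R'$. If $\xi=t_{0}$, the one-sided derivative gives $c\geq c'$. In that case $d=t_{0}^{2}+2ct_{0}$ and $d'=t_{0}^{2}+2c't_{0}>0$, so $R=t_{0}+c$ and $R'=t_{0}+c'$. In both cases $R-R'=c-c'\geq0$, and
\[
\|(M+c'I)e\|_{\star}\geq\|(M+cI)e\|_{\star}-(c-c')\|e\|_{\star}\geq R'\|e\|_{\star}.
\]
Since the norm comes from an inner product, expanding the squares gives
\[
\varrho^{2}\|(I+sM)e\|_{\star}^{2}-\|(I+(s-1)M)e\|_{\star}^{2}=K\bigl(\|(M+c'I)e\|_{\star}^{2}-R'^{2}\|e\|_{\star}^{2}\bigr)\geq0.
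\]
Thus $\|Te\|_{\star}\leq\varrho\|e\|_{\star}$ for all $e$, and $\|T^{k}e\|\leq3\|T^{k}e\|_{\star}\leq3\varrho^{k}\|e\|$.
\end{proof}

We can now prove the convergence criterion and the error bound.

\begin{theorem}\label{crit}
Fix $\beta>0$, $s>\frac12$, a symmetric matrix $H$, and $B,C$ as in \eqref{sys} with $\cN=\{0\}$. Put $r_{*}=(s-\frac12)/\beta$. The following are equivalent.
\begin{enumerate}
\item[(i)] The matrix $H_{r_{*}}$ is positive definite, that is,
\begin{equation}\label{criterion}
H+B\Bigl(C+\frac{2\beta}{2s-1}I\Bigr)^{-1}B^{T}\succ0.
\end{equation}
\item[(ii)] For every $\alpha\geq0$ and every $A$ with $\sym(A)=H$, the matrix $\cP$ is nonsingular and $\rho(\cT)<1$.
\item[(iii)] For every $\alpha\geq0$ and $A=H$, the matrix $\cP$ is nonsingular and $-1$ is not an eigenvalue of $\cT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). By Lemma \ref{aug}, $\cA$ is nonsingular. If $\cP z=0$, then $\Omega z=-s\cA z$. If $\cT z=\lambda z$ with $z\neq0$ and $|\lambda|\geq1$, then $\lambda\neq1$, $\re\frac{1}{1-\lambda}\leq\frac12$ and $\Omega z=(\frac{1}{1-\lambda}-s)\cA z$. So if (ii) fails, there are $z=(u,v)\neq0$ and $\nu$ with $\Omega z=\nu\cA z$ and $\re\nu\leq-\beta r_{*}$. Inequality \eqref{minty} with $f=\Omega z/\nu$ gives
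\[
|\nu|^{2}\,u^{*}H_{r_{*}}u\leq(\re\nu)\bigl(\alpha\|u\|^{2}+\beta\|v\|^{2}\bigr)+r_{*}\beta^{2}\|v\|^{2}\leq0.
\]
Hence $u=0$, $v\neq0$ and $Cv=(\beta/\nu)v$. This is impossible, since $C\succeq0$ and $\re\nu<0$. Thus (i) implies (ii), and clearly (ii) implies (iii).

If (i) fails, take $A=H$ and $\alpha=-(s-\frac12)\lambda_{\min}(H_{r_{*}})\geq0$. The Schur complement of the (2,2) block of $\frac12(\cP+\cQ)=\Omega+(s-\frac12)\cA$ is $\alpha I+(s-\frac12)H_{r_{*}}$, which is singular. So $\cP+\cQ$ is singular, and (iii) fails.
\end{proof}

\begin{corollary}
Let $s=2$ and $C=0$. Then \eqref{criterion} reads $H+\frac{3}{2\beta}BB^{T}\succ0$. It holds for all sufficiently small $\beta$ if and only if $H$ is positive definite on $\nul(B^{T})$. It holds for all $\beta>0$ if and only if, in addition, $H\succeq0$.
\end{corollary}

\begin{proof}
The first equivalence is the classical fact \cite{Debreu} that $H+rBB^{T}\succ0$ for large $r$ exactly when $H$ is positive definite on $\nul(B^{T})$. For the second, necessity follows by letting $\beta\to\infty$. Conversely, if $H\succeq0$ and $r>0$, then $u^{T}(H+rBB^{T})u=0$ forces $u^{T}Hu=0$ and $B^{T}u=0$, so $u=0$.
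\end{proof}

\begin{theorem}\label{main}
Let $\alpha,\beta>0$, $s>\frac12$, $0\leq\beta r<s-\frac12$ and $\cA\in\cS_{r}(h,\gamma)$. Put
\begin{equation}\label{abe}
a=\frac{h}{\alpha},\qquad b=\frac{\gamma}{\beta},\qquad\varepsilon=\beta r,\qquad
\varrho_{r}=\varrho\Bigl(\frac{a}{1+a\varepsilon},\,b,\,s-\varepsilon\Bigr)<1.
\end{equation}
Then
\[
\|\cT^{k}\|_{\Omega}\leq3\varrho_{r}^{k}\qquad(k\geq0).
\]
Every problem with $\cN=\{0\}$ that satisfies \eqref{criterion} meets these hypotheses for some $r$, $h$ and $\gamma$. If $H\succ0$, one may take $r=0$.
\end{theorem}

\begin{proof}
By Lemma \ref{aug}, the matrix $G=\Omega^{1/2}\cA^{-1}\Omega^{1/2}$ satisfies
\begin{equation}\label{G}
G=M_{r}^{-1}-\varepsilon\Pi_{2}.
\end{equation}
Hence $G+\varepsilon I=M_{r}^{-1}+\varepsilon\Pi_{1}$. By Lemmas \ref{member} and \ref{shift}, this matrix is the inverse of some $N\in\cM(a/(1+a\varepsilon),b)$. With $s'=s-\varepsilon>\frac12$ we have $G+sI=N^{-1}+s'I$, and
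\[
\Omega^{1/2}\cT\Omega^{-1/2}=I-(G+sI)^{-1}=(I+s'N)^{-1}\bigl(I+(s'-1)N\bigr).
\]
Lemma \ref{powers} now gives the bound. If \eqref{criterion} holds, then $H_{r}\succ0$ for some $r<r_{*}$ by continuity, and $\sym(\Sigma_{r})\succ0$ by Lemma \ref{aug}.
\end{proof}

\begin{remark}
The matrix $\Omega^{-1/2}(I-\cA\cP^{-1})\Omega^{1/2}$ also equals $I-(G+sI)^{-1}$. So $3\varrho_{r}^{k}$ bounds the relative residual of right-preconditioned GMRES, when that residual is minimized and measured in the $\Omega^{-1}$-norm. Shifts $\diag(\alpha\Omega_{1},\beta\Omega_{2})$ with symmetric positive definite $\Omega_{1},\Omega_{2}$ reduce to our setting by the congruence with $\diag(\Omega_{1},\Omega_{2})^{-1/2}$.
\end{remark}

\section{Semi-convergence for singular saddle point problems}

Now let $\cN\neq\{0\}$, so that $\cA$ is singular. The iteration is called semi-convergent if it converges to a solution of \eqref{sys} for every initial vector and every $\bb$ in the range of $\cA$.

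\begin{lemma}\label{split}
There is an orthogonal matrix $U=\diag(I,V)$ such that $U^{T}\Omega U=\Omega$ and $U^{T}\cA U=\diag(\hat{\cA},0)$, where $\hat{\cA}$ has the form \eqref{sys} with blocks $A,\hat B,\hat C$, and $\nul(\hat B)\cap\nul(\hat C)=\{0\}$. The matrices $A_{r}$ of the two problems coincide, and $V^{T}\Sigma_{r}V=\diag(\hat\Sigma_{r},0)$ whenever $A_{r}$ is nonsingular.
\end{lemma}

\begin{proof}
Choose an orthogonal $V$ whose last columns form a basis of $\cN$. Then $BV=(\hat B,0)$, $V^{T}CV=\diag(\hat C,0)$ and $V^{T}DV=\diag((I+r\hat C)^{-1},I)$. All assertions follow by substitution.
\end{proof}

\begin{theorem}\label{semi}
Fix $\beta>0$, $s>\frac12$, a symmetric matrix $H$, and $B,C$ as in \eqref{sys} with $\cN\neq\{0\}$.
\begin{enumerate}
\item[(i)] The iteration \eqref{iter} is semi-convergent for every $\alpha\geq0$ and every $A$ with $\sym(A)=H$ if and only if \eqref{criterion} holds. Its limit is then $\bx^{\infty}=\cA^{\dagger}\bb+\Pi_{0}\bx^{(0)}$, where $\cA^{\dagger}$ is the Moore--Penrose inverse and $\Pi_{0}$ is the orthogonal projector onto $\{0\}\times\cN$.
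\item[(ii)] Let $\alpha>0$, $0\leq\beta r<s-\frac12$ and $H_{r}\succeq hI\succ0$. Let $\gamma>0$ be a lower bound for the nonzero eigenvalues of $\sym(\Sigma_{r})$. Then, for consistent $\bb$ and with $\varrho_{r}$ from \eqref{abe},
\[
\|\bx^{(k)}-\bx^{\infty}\|_{\Omega}\leq3\varrho_{r}^{k}\,\|\bx^{(0)}-\bx^{\infty}\|_{\Omega}\qquad(k\geq0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In the coordinates of Lemma \ref{split}, $\cP$ and $\cQ$ become $\diag(\hat{\cP},\beta I)$ and $\diag(\hat{\cQ},\beta I)$, and the last block of a consistent right-hand side is zero. So the last block of the iterate stays fixed, and the rest follows the iteration for $\hat{\cA}$. Condition \eqref{criterion} is the same for both problems. If it holds, $\hat{\cA}$ is nonsingular, and Theorem \ref{crit} gives convergence to $\bx^{\infty}$. If it fails, then for $A=H$ and some $\alpha\geq0$, either $\hat{\cP}$ is singular or the iteration matrix has the eigenvalue $-1$. Both exclude semi-convergence. In (ii) we have $\hat{\cA}\in\cS_{r}(h,\gamma)$, and Theorem \ref{main} applies.
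\end{proof}

\section{Spectral analysis of the preconditioned matrix and sharpness}

Throughout this section we fix $\alpha,\beta,h,\gamma>0$, $s>\frac12$ and $0\leq\beta r<s-\frac12$, and we use $a,b,\varepsilon$ from \eqref{abe}. For complex $\nu\neq-\varepsilon$ put
\[
X=|2a\nu-1|,\qquad\tau=\re\frac{1}{\nu+\varepsilon},
\]
and define
\begin{equation}\label{K}
\cK=\{-\varepsilon\}\cup\bigl\{\nu\neq-\varepsilon:\ \tau>0,\ X(b-\tau)\leq b+\tau\bigr\}.
\end{equation}

\begin{theorem}\label{region}
If $\cA\in\cS_{r}(h,\gamma)$, then every eigenvalue of $\cP^{-1}\cA$ has the form $1/(s+\nu)$ with $\nu\in\cK$. The set $\cK$ is compact, and the numbers $\nu$ that occur are dense in it, already for $m=4$, $n=2$ and $C=0$.
\end{theorem}

\begin{proof}
The matrix $\cP^{-1}\cA$ is similar to $(G+sI)^{-1}$, so we study the eigenvalues $\nu$ of $G$.

\emph{Inclusion.} Let $Gf=\nu f$ with $\|f\|=1$, and put $F_{j}=\|f_{j}\|^{2}$. By \eqref{G}, $M_{r}^{-1}f=(\nu f_{1},(\nu+\varepsilon)f_{2})$. Since $X^{2}-1=4a(a|\nu|^{2}-\re\nu)$, inequalities \eqref{I1} and \eqref{I2} become
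\begin{equation}\label{scalar}
\begin{aligned}
(X^{2}-1)F_{1}&\leq4a\re(\nu+\varepsilon)F_{2},\\
(b^{2}-\xi^{2})|\nu+\varepsilon|^{2}F_{2}&\leq2(b-\xi)\re(\nu+\varepsilon)F_{2}+\frac{b}{a}F_{1}\qquad(0\leq\xi\leq b).
\end{aligned}
\end{equation}
We show that \eqref{scalar}, for any $F_{1},F_{2}\geq0$ with $F_{1}+F_{2}=1$, implies $\nu\in\cK$. Let $\nu\neq-\varepsilon$ and $F=|\nu+\varepsilon|^{2}F_{2}$, so that $\re(\nu+\varepsilon)F_{2}=\tau F$. If $\tau\leq0$, then $\re\nu\leq0$ and $\nu\neq0$, so $X>1$. The first inequality then gives $F_{1}=0$, and the second, with $\xi=0$, gives $F_{2}=0$. This contradiction shows that $\tau>0$.

If $\tau\geq b$ or $X\leq1$, then $\nu\in\cK$. Otherwise $F>0$ by the first inequality, and the choice $\xi=\tau$ gives
\[
(X^{2}-1)(b-\tau)^{2}F\leq\frac{b}{a}(X^{2}-1)F_{1}\leq4b\tau F.
\]
Thus $X^{2}(b-\tau)^{2}\leq(b+\tau)^{2}$, as required.

\emph{Compactness.} As $|\nu|\to\infty$ we have $X\to\infty$ and $\tau\to0$, so $\cK$ is bounded. At a point $\nu\neq-\varepsilon$ with $\tau=0$ we have $X>1$, so this point is not a limit of points of $\cK$. Hence $\cK$ is closed.

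\emph{Construction.} Let $\nu\neq0,-\varepsilon$ satisfy $\tau>0$ and $X(b-\tau)<b+\tau$. Put $\mu_{1}=1/\nu$ and $\mu_{2}=1/(\nu+\varepsilon)$. We seek a matrix
\[
\hat M=\begin{pmatrix}a_{1}&0&b_{1}\\0&a_{2}&b_{2}\\-b_{1}&-b_{2}&0\end{pmatrix},\qquad
\re a_{j}\geq a,\quad b_{j}\in\mathbb{R},\quad\re\Bigl(\frac{b_{1}^{2}}{a_{1}}+\frac{b_{2}^{2}}{a_{2}}\Bigr)\geq b,
\]
and a nonzero $(u,v)\in\mathbb{C}^{2}\times\mathbb{C}$ with $\hat M(u,v)=(\mu_{1}u,\mu_{2}v)$. Then $\nu$ is an eigenvalue of $\hat M^{-1}-\varepsilon\Pi_{2}$. Note that $4a(a-\re\mu_{1})=|\mu_{1}|^{2}(X^{2}-1)$.

If $X\leq1$, take $a_{1}=\mu_{1}$, $a_{2}=a$, $b_{1}=0$, $b_{2}=\sqrt{ab}$, $u=(1,0)$ and $v=0$.

If $X>1$, take $a_{j}=a+i\omega_{j}$ and $b_{j}=\sqrt{w_{j}}\,|a_{j}-\mu_{1}|$, with $\omega_{j}\in\mathbb{R}$ and $w_{j}>0$ to be chosen. The first two equations hold for $v=1$ and $u_{j}=b_{j}/(\mu_{1}-a_{j})$. The third reads $\sum_{j}w_{j}\overline{(a_{j}-\mu_{1})}=\mu_{2}$, that is,
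\begin{equation}\label{weights}
w_{1}+w_{2}=w_{0}:=\frac{\tau}{a-\re\mu_{1}},\qquad\sum_{j=1}^{2}w_{j}(\im\mu_{1}-\omega_{j})=\im\mu_{2}.
\end{equation}
As $\omega_{1}$ varies, $1/a_{1}$ covers the circle with centre and radius $1/(2a)$, except the origin. So the supremum of $|1-\mu_{1}/a_{1}|$ is $|\mu_{1}|(X+1)/(2a)$, and
\[
\sup_{\omega_{1}}\,aw_{0}\Bigl|1-\frac{\mu_{1}}{a_{1}}\Bigr|^{2}=\tau\,\frac{X+1}{X-1}>b.
\]
Hence we can choose $\omega_{1}$ and $w_{1}\in(0,w_{0})$ so that $\re(b_{1}^{2}/a_{1})=aw_{1}|1-\mu_{1}/a_{1}|^{2}\geq b$. Then \eqref{weights} determines $w_{2}>0$ and $\omega_{2}$, and $\re(b_{2}^{2}/a_{2})\geq0$.

Now replace each entry $x+iy$ of $\hat M$ by $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. This gives a real matrix with leading blocks $\tilde A\in\mathbb{R}^{4\times4}$ and $\tilde B\in\mathbb{R}^{4\times2}$. It is the matrix $M_{r}$ of the problem with $B=\sqrt{\alpha\beta}\,\tilde B$, $A=\alpha\tilde A-rBB^{T}$ and $C=0$. This problem belongs to $\cS_{r}(h,\gamma)$, and $\nu$ is an eigenvalue of its matrix $G$.

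\emph{Density.} The point $-\varepsilon$ is a limit of the points just constructed, along the real axis. If $\varepsilon>0$, the strict inequalities hold in a neighbourhood of $0$, so $0$ is such a limit too. At every remaining point of $\cK$ we have $X>1$, and the function
\[
\psi=\tau-b\,\frac{X-1}{X+1}=\tau-b\tanh\bigl(\tfrac12\log X\bigr)
\]
vanishes. Near that point $\tau$ and $\log X$ are harmonic, and $\log X$ is positive with nonzero gradient. Since $\tanh''<0$ on $(0,\infty)$, the Laplacian of $\psi$ is positive there. So $\psi$ has no local maximum at the point, and there are points arbitrarily close to it with $\psi>0$, that is, with $X(b-\tau)<b+\tau$.
\end{proof}

\begin{theorem}\label{sharp}
Let $E_{k}$ be the supremum of $\|\cT^{k}\|_{\Omega}$ over $\cS_{r}(h,\gamma)$, and let $\rho_{*}=\max_{\nu\in\cK}|1-1/(s+\nu)|$. Then
\[
\sup_{\cS_{r}(h,\gamma)}\rho(\cT)=\lim_{k\to\infty}E_{k}^{1/k}=\rho_{*}\leq\varrho_{r}.
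\]
If $r=0$, then $\rho_{*}=\varrho_{0}$ and
\[
\varrho_{0}^{k}\leq E_{k}\leq3\varrho_{0}^{k}\qquad(k\geq0).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{region}, $\sup\rho(\cT)=\rho_{*}$, and so $E_{k}\geq\rho_{*}^{k}$. By Theorem \ref{main}, $E_{k}\leq3\varrho_{r}^{k}$. Thus $\rho_{*}\leq\varrho_{r}<1$.

Let $\rho_{*}<\rho_{1}<1$. The map $\nu=\frac{1}{1-\lambda}-s$ sends the circle $|\lambda|=\rho_{1}$ to a compact set $\Gamma$ disjoint from $\cK$. We claim that $\|(\nu I-G)^{-1}\|$ is bounded uniformly in $\nu\in\Gamma$ and $\cA\in\cS_{r}(h,\gamma)$. If not, there are problems in the class, unit vectors $f^{(j)}$ and a point $\nu\in\Gamma$ with $\|G^{(j)}f^{(j)}-\nu f^{(j)}\|\to0$. After passing to a subsequence, $\|f_{i}^{(j)}\|^{2}\to F_{i}$ for $i=1,2$. Apply \eqref{I1} and \eqref{I2} for $M_{r}^{(j)}$ to the vectors $z=(G^{(j)}+\varepsilon\Pi_{2})f^{(j)}$, whose images are $f^{(j)}$. In the limit we obtain \eqref{scalar}. Hence $\nu\in\cK$, a contradiction.

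For $T=I-(G+sI)^{-1}$ we have $(\lambda I-T)^{-1}=(\nu+s)^{2}(\nu I-G)^{-1}-(\nu+s)I$. Cauchy's formula on $|\lambda|=\rho_{1}$ therefore gives $E_{k}=O(\rho_{1}^{k})$. Letting $\rho_{1}$ decrease to $\rho_{*}$ proves the limit.

Finally, let $r=0$ and $t\in(0,t_{0}]$. Since $g(t)\geq t^{2}$, there is a complex $\mu$ with $\re\mu=t$ and $|\mu|^{2}=g(t)$. For $\nu=1/\mu$ we have $\tau=t$ and $X^{2}-1=4a(a-t)/g(t)=4bt/(b-t)^{2}$, so $\nu\in\cK$. Moreover $|1-1/(s+\nu)|^{2}=\Phi(t)$. Hence $\rho_{*}\geq\varrho_{0}$.
\end{proof}

Appending a zero column to $B$ in the construction above shows that the same lower bounds hold for singular problems. For the original MGSSP method the factor has a closed form over a wide range of parameters.

\begin{corollary}\label{closed}
Let $s=2$, $r=0$ and $\delta=\alpha/h+\beta/\gamma=1/t_{0}$. Then $\varrho_{0}\geq(1+\delta)/(2+\delta)$, with equality if and only if
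\begin{equation}\label{endpoint}
2a+b-2t_{0}\geq\frac{2-4t_{0}^{2}}{3+4t_{0}}.
\end{equation}
In particular, equality holds if $\delta\leq7$ or $\beta\leq\frac32\gamma$. For $\frac12<\rho_{1}\leq\frac89$, positive shifts guarantee $\rho(\cT)\leq\rho_{1}$ on $\cS_{0}(h,\gamma)$ exactly when $\delta\leq(2\rho_{1}-1)/(1-\rho_{1})$.
\end{corollary}

\begin{proof}
We have $\sqrt{\Phi(t_{0})}=(1+t_{0})/(1+2t_{0})=(1+\delta)/(2+\delta)$. Identity \eqref{line} remains valid with this number in place of $\varrho$, and then $K>0$ and $c'=(1-2t_{0}^{2})/(3+4t_{0})$. The convex function $g(t)+2c't-d'$ vanishes at $t_{0}$. So it is nonnegative on $(0,t_{0}]$ exactly when $-g'(t_{0})\geq2c'$. Since $-g'(t_{0})=2a+b-2t_{0}$, this is \eqref{endpoint}.

The left side of \eqref{endpoint} exceeds $b$ and the right side is below $\frac23$, which settles the case $\beta\leq\frac32\gamma$. By the Cauchy--Schwarz inequality, $2a+b\geq(1+\sqrt2)^{2}t_{0}$. So for $t_{0}\geq\frac17$ the left side is at least $(1+2\sqrt2)/7>0.54$, while the right side is at most $\frac{94}{175}<0.54$. The last assertion follows from Theorem \ref{sharp}, since $(2\rho_{1}-1)/(1-\rho_{1})\leq7$.
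\end{proof}

\begin{remark}\label{compare}
For $s=2$ and $r=0$, the theorem of Gu and Yang \cite[Theorem 3.1]{GY}, with relaxation factor $\frac12$, gives $\|\cT\|_{\Omega}\leq\varrho_{GY}(\|G\|)$, where
\[
\varrho_{GY}(L)=\max\Bigl\{\frac{1+L}{2+L},\ \Bigl(1-\frac{3}{L^{2}+4}\Bigr)^{1/2}\Bigr\}.
\]
This bound is optimal for general monotone operators and carries no constant. Since $\delta\in\cK$, the supremum of $\|G\|$ over $\cS_{0}(h,\gamma)$ is at least $\delta$. So on this class the bound cannot give a factor below $\varrho_{GY}(\delta)$. For $\delta\leq\sqrt2$ that number equals $\varrho_{0}$. For $\delta>\sqrt2$ it is strictly larger. Indeed,
\[
1-\Phi(t)=\frac{3g(t)+2t}{1+4g(t)+4t}
\]
is a mediant of $\frac{3g(t)}{1+4g(t)}\geq\frac{3}{\delta^{2}+4}$ and $\frac{2t}{4t}=\frac12>\frac{3}{\delta^{2}+4}$.
\end{remark}

\section{Examples}

The following examples evaluate the formulas above for $s=2$. They are not computer experiments.

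\begin{example}
Let $A=\left(\begin{smallmatrix}1&\omega\\-\omega&-1\end{smallmatrix}\right)$, $B=(0,1)^{T}$ and $C=0$. The symmetric part of $A$ is indefinite, so the theorems of \cite{HWXC} do not apply. Here $H_{r}=\diag(1,r-1)$. By Theorem \ref{crit}, the MGSSP iteration converges for all $\alpha\geq0$ and all real $\omega$ exactly when $\beta<\frac32$. For $\omega=0$ and any $\alpha,\beta>0$, the matrix $\Omega^{-1}\cA$ is block diagonal and has a block of trace $-1/\alpha$. It therefore has an eigenvalue with negative real part, and the GSS iteration does not converge.
\end{example}

\begin{example}
Let $r=0$. Table \ref{tab} compares $\varrho_{0}$ with the factor of Remark \ref{compare}. It also lists the least $k$ with $3\varrho_{0}^{k}\leq10^{-6}$ and the least $k$ with $\varrho_{GY}(\delta)^{k}\leq10^{-6}$.

\begin{table}[htbp]
\centering
\caption{Convergence factors and step counts for $s=2$ and $r=0$.}\label{tab}
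\begin{tabular}{ccccc}
\toprule
$\delta$&$\varrho_{0}$&steps&$\varrho_{GY}(\delta)$&steps\\
\midrule
$1$&$2/3$&$37$&$2/3$&$35$\\
$4$&$5/6$&$82$&$\sqrt{17/20}$&$171$\\
$7$&$8/9$&$127$&$\sqrt{50/53}$&$475$\\
\bottomrule
\end{tabular}
\end{table}

As $\delta\to0$, $\varrho_{0}$ tends to $\frac12$. Since $2^{-20}\approx10^{-6}$, this is consistent with the constant count of $21$ steps reported for small shifts in \cite[Tables 1 and 5]{HWXC}.

For large shifts the two factors differ in order. Let $a=b=2/\delta\to0$, and let $Y_{*}$ be the minimum of $2t+3g(t)=2t+3(a-t)^{3}/t$ on $(0,t_{0}]$. The substitution $t=a^{3/2}y$ gives $Y_{*}\sim2\sqrt6\,a^{3/2}$. Since $Y_{*}/(1+2Y_{*})\leq1-\varrho_{0}^{2}\leq Y_{*}$, we obtain
\[
1-\varrho_{0}\sim4\sqrt3\,\delta^{-3/2},\qquad\text{whereas}\qquad1-\varrho_{GY}(\delta)\sim\tfrac32\,\delta^{-2}.
\]
\end{example}

\section{Conclusions}

The MGSSP iteration does not need a positive definite (1,1) block. Condition \eqref{criterion} is necessary and sufficient for (semi-)convergence for all $\alpha\geq0$ and all skew-symmetric parts. Whenever it holds and $\alpha>0$, the error decays at least as fast as $3\varrho_{r}^{k}$. For positive definite blocks, with $r=0$, this is the worst case over the class $\cS_{0}(h,\gamma)$ up to the factor $3$, at every step.

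Two questions remain open. We do not claim that $3$ is the best constant. For $r>0$ the explicit factor $\varrho_{r}$ may exceed the exact asymptotic rate $\rho_{*}$, and we have not shown that $E_{k}/\rho_{*}^{k}$ stays bounded.

\end{document}
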